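\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newproof{proof}{Proof}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\hA}{\widehat{\mathcal{A}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\hX}{\widehat{\mathcal{X}}}
\DeclareMathOperator{\ran}{ran}

\begin{document}

\begin{frontmatter}
\title{On the Sylvester-like operator equation $AX+f(X)B=C$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $f$ be a bounded linear or conjugate-linear map of period two that preserves or reverses products. For bounded operators on a complex Banach space, we give a spectral condition that is necessary and sufficient for $AX+f(X)B=C$ to have exactly one solution for every $C$. The same criterion holds in unital prime $C^*$-algebras, provided that $f$ is inner when it is linear and preserves products. Regularity of the associated pencil is not assumed, and the solution is given in closed form. When $f$ reverses products, we also determine separately when $X\mapsto AX+f(X)B$ is surjective and when it is bounded below. This is done for every such $f$ on the operators of a Hilbert space, and for $f(X)=X^*$ in every unital $C^*$-algebra.
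\end{abstract}
\end{frontmatter}

\section{Introduction}
Linear equations that contain both an unknown and its transpose or adjoint occur in control theory and in palindromic eigenvalue problems \cite{BK,Chiang,KSW}. This paper is concerned with the Sylvester-like equation
\begin{align}\label{eq}
\cL(X):=AX+f(X)B=C,
\end{align}
where $A,B,C$ and the unknown $X$ belong to a unital complex Banach algebra $\cA$. The main example is the algebra $\mathcal B(E)$ of bounded operators on a Banach space $E$. The map $f:\cA\to\cA$ is bounded and additive, and it has the following properties:
\begin{itemize}
\item[1.] $f(f(X))=X$.
\item[2.] $f$ is \emph{multiplication preserving}, $f(XY)=f(X)f(Y)$, or \emph{multiplication reversing}, $f(XY)=f(Y)f(X)$.
\item[3.] $f(\alpha X)=s(\alpha)f(X)$, where $s(\alpha)=\alpha$ ($f$ is \emph{linear}) or $s(\alpha)=\overline\alpha$ ($f$ is \emph{conjugate-linear}).
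\end{itemize}
The identity, the entrywise conjugate, the transpose and the adjoint on $\mathcal B(\ell^2)$ represent the four possibilities. We call Eq.~\eqref{eq} \emph{uniquely solvable} if $\cL$ is bijective.

For matrices, Chiang \cite[Theorem 2.2]{Chiang} proved unique solvability under the conditions
\begin{align}
\sigma(Af(A))\cap\sigma(Bf(B))&=\emptyset &&\text{($f$ preserving)},\label{Ca}\\
\sigma(A-\lambda f(B))\cap\sigma(B-\lambda f(A))&=\emptyset &&\text{($f$ reversing, regular pencils)},\label{Cb}
\end{align}
and showed that they are not necessary. Exact matrix criteria are known for the conjugate \cite{BHH}, the transpose \cite{BK} and the conjugate transpose \cite{KSW,VI}. De Ter\'an, Iannazzo, Poloni and Robol extended the last two to equations with two-sided rectangular coefficients \cite{DIPR1} and to systems \cite{DIPR2}. Systems with conjugation are treated in \cite{DI}. All of these results are finite-dimensional, and they rest on triangular or canonical forms.

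For operators, the classical theory concerns $GX-XH=C$. On a Banach space this equation is uniquely solvable exactly when $\sigma(G)\cap\sigma(H)=\emptyset$ \cite{Ros,LR}. On a Hilbert space, Davis and Rosenthal \cite{DR} characterized surjectivity and boundedness below separately. See \cite{M1,M2} for multiplication operators on prime $C^*$-algebras and ultraprime algebras, and \cite{BDj} for recent work on consistency. Among equations with an involution, $A^*X+X^*A=C$ was solved in \cite{Dj} for $A$ with closed range. Closer to our method are the papers of Wang and Zhu \cite{WZ} and of Bu and Zhu \cite{BZ} on Hilbert space. They describe the spectra of $X\mapsto TX+XT$ with $T,X$ complex symmetric, and of $X\mapsto TX-XT$ with $T,X$ skew-symmetric. We know of no earlier exact criterion for $AX+X^\top B=C$ or $AX+X^*B=C$ with arbitrary operator coefficients.

We replace \eqref{Ca}--\eqref{Cb} by conditions that are sufficient in every unital Banach algebra, and necessary in $\mathcal B(E)$ for every $E$ and every $f$ as above (Theorem~\ref{main} and Corollary~\ref{BE}). They are also necessary in unital prime $C^*$-algebras, where a linear preserving $f$ is assumed to be inner. For a reversing $f$ on $\mathcal B(E)$, the outcome is that \eqref{Cb} may fail in only one way. The map $f$ must be linear, and the two spectra must meet only in a point $\tau(f)\in\{1,-1\}$ that is an \emph{isolated} simple eigenvalue. The matrix criterion without the isolation requirement is false (Example~\ref{ex1}). We also prove that unique solvability forces the pencil to be regular, which can fail in a $C^*$-algebra that is not prime (Example~\ref{ex2}).

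In infinite dimensions, existence and uniqueness of solutions are different questions. For reversing $f$ we prove counterparts of the Davis--Rosenthal theorems on Hilbert space (Theorem~\ref{Hilbert}) and, for $f(X)=X^*$, in all unital $C^*$-algebras (Theorem~\ref{star}).

Several of our tools are borrowed. We use Rosenblum's integral \cite{Ros}, Berberian's conversion of approximate eigenvectors into exact ones \cite{Ber}, and Mathieu's notion of ultraprimeness \cite{M2}. The Cayley transform is standard for palindromic pencils, and a matrix reduction of the $\top$-Sylvester equation to a Lyapunov equation can be found in \cite{OSMZ}.

In what follows, $I$ is the unit of $\cA$, and $T-z$ means $T-zI$. For a reversing $f$ we put
\[
P(\lambda)=A-\lambda f(B),\qquad Q(\lambda)=B-\lambda f(A),\qquad P(\infty)=f(B),\qquad Q(\infty)=f(A).
\]
The spectrum of a pencil is the set of $\lambda\in\mathbb C\cup\{\infty\}$ at which it is not invertible. It may be the whole sphere. Since $Q(\lambda)$ is a nonzero multiple of $f(P(1/s(\lambda)))$, we have
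\[
\Sigma:=\sigma(P)\cap\sigma(Q)=\{\lambda:\ \lambda\in\sigma(P)\text{ and }1/s(\lambda)\in\sigma(P)\},
\]
with $0$ and $\infty$ reciprocal to each other. For $\eta=\pm1$ let $\cA^\eta=\{X:f(X)=\eta X\}$, so that $\cA=\cA^1\oplus\cA^{-1}$. An element $W$ is called \emph{$\eta$-thin} if $W\cA^\eta f(W)=0$.

Section~2 proves the criterion for unique solvability, and Section~3 gives the solution in closed form. Surjectivity and boundedness below are studied in Section~4. Section~5 concludes the paper.

\section{A necessary and sufficient condition for the unique solvability of Eq.~\eqref{eq}}
We call $\cA$ \emph{admissible} if it has the following two properties.
\begin{itemize}
\item[(A1)] $\cA$ is ultraprime: for some $\kappa>0$, $\sup_{\|R\|\le1}\|YRZ\|\ge\kappa\|Y\|\|Z\|$ for all $Y,Z$.
\item[(A2)] Every noninvertible element is a left or a right topological divisor of zero.
\end{itemize}
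Rank-one operators show that $\mathcal B(E)$ is admissible, because a noninvertible operator either is not bounded below or has non-dense range. A unital prime $C^*$-algebra satisfies (A1) with $\kappa=1$ \cite{M1}. In any unital $C^*$-algebra, the functional calculus of $G^*G$ shows that if $G$ is not left invertible, then $GY_k\to0$ for some $Y_k$ of norm one. The same holds on the other side, so (A2) is satisfied.

Fix a free ultrafilter on $\mathbb N$. The ultrapower $\hX$ of a Banach space $\cX$ is the space of bounded sequences in $\cX$, modulo those that tend to zero along the ultrafilter. Bounded real-linear maps extend coordinatewise, and we keep their names. Such a map is bounded below if and only if its extension is injective. If it is onto, so is its extension, by the open mapping theorem. The space $\hA$ is a Banach algebra containing $\cA$, and $\hA^\eta$ is the ultrapower of $\cA^\eta$. For admissible $\cA$ we have:
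\begin{itemize}
\item[(U1)] $Y\hA Z\neq0$ for all nonzero $Y,Z\in\hA$.
\item[(U2)] If $G\in\cA$ is not invertible, then $GY=0$ or $YG=0$ for some nonzero $Y\in\hA$. If $G$ is also a limit of invertible elements $G_k$, both equalities hold for $Y=(G_k^{-1}/\|G_k^{-1}\|)_k$.
\end{itemize}

We first recall the theory of the standard Sylvester equation \cite{Ros,LR}, in the form needed later. Let $G,H\in\cA$ and $\delta(X)=GX-XH$. Let $\Gamma$ be a contour avoiding $\sigma(G)\cup\sigma(H)$, with winding number $0$ on $\sigma(H)$ and $0$ or $1$ at each point of $\sigma(G)$. Put
\[
\cR_{G,H}(D)=\frac1{2\pi i}\int_\Gamma(z-G)^{-1}D(z-H)^{-1}dz,\qquad
\Pi_\Gamma=\frac1{2\pi i}\int_\Gamma(z-G)^{-1}dz.
\]
Applying $\delta$ to the first integrand gives $(z-G)^{-1}D-D(z-H)^{-1}$. Hence
\begin{align}\label{ros}
\delta(\cR_{G,H}(D))=\cR_{G,H}(\delta(D))=\Pi_\Gamma D.
\end{align}

\begin{Lemma}\label{syl}
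If $\sigma(G)\cap\sigma(H)=\emptyset$, then $\delta$ is bijective. If $\cA$ is admissible and the spectra meet, then there are $\mu\in\mathbb C$ and nonzero $Y,Z\in\hA$ such that
\begin{align}\label{alt}
(G-\mu)Y=0=Z(H-\mu)\qquad\text{or}\qquad Y(G-\mu)=0=(H-\mu)Z,
\end{align}
and $\delta$ is not bijective.
\end{Lemma}
\begin{proof}
The first claim is \eqref{ros} with $\Pi_\Gamma=I$. For the second, take a boundary point $\mu$ of $\sigma(G)\cap\sigma(H)$. Both $G-\mu$ and $H-\mu$ are noninvertible, and one of them is a limit of invertible elements. Thus (U2) gives \eqref{alt}. In the first case $\delta(Y\hA Z)=0$, and in the second $Y\delta(\hA)Z=0$. By (U1), $\delta$ is not bijective on $\hA$, hence not on $\cA$.\qed
\end{proof}

Until Theorem~\ref{main}, $f$ is multiplication reversing. The next lemma will produce a point at which $P$ is invertible.

\begin{Lemma}\label{reg}
\begin{itemize}
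\item[a.] Let $\omega=\pm1$ and $0\ne Y\in\hA$. Suppose that $\cL$ is bounded below and $P(\omega)Y=0$, or that $\cL$ is onto and $YP(\omega)=0$. Then $\hA$ has a nonzero $(-\omega)$-thin element.
\item[b.] If $\cA$ is admissible, then $\hA$ cannot have both a nonzero $1$-thin element and a nonzero $(-1)$-thin element.
\end{itemize}
\end{Lemma}
\begin{proof}
(a) In the first case put $W=f(B)Y$, so that $AY=\omega W$ and $f(Y)B=f(W)$. Then $W\ne0$, since otherwise $\cL(Y)=0$. For $R\in\hA^{-\omega}$,
\[
\cL(YRf(W))=\omega WRf(W)+Wf(R)f(W)=0.
\]
Hence $YRf(W)=0$, and left multiplication by $f(B)$ gives $WRf(W)=0$.

In the second case we use the identity
\[
\cL(X)-\omega f(\cL(X))=P(\omega)X-\omega f(X)f(P(\omega)).
\]
Since $\cL$ maps $\hA$ onto itself, it gives $Y(R-\omega f(R))f(Y)=0$ for all $R\in\hA$. So $Y$ is $(-\omega)$-thin.

(b) Let $W_1\neq0$ be $1$-thin and $W_2\ne0$ be $(-1)$-thin. By (U1), some $W=W_1RW_2$ is nonzero. We have $G\hA^\eta f(G)\subset\hA^\eta$ for every $G$, so $W$ is both $1$-thin and $(-1)$-thin. Thus $W\hA f(W)=0$, contrary to (U1).\qed
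\end{proof}

We now transform Eq.~\eqref{eq} into a Lyapunov equation on one of the spaces $\cA^\eta$. Fix $\eta=\pm1$ and write
\[
U=P(\eta),\qquad V=P(-\eta),\qquad X_\pm=\tfrac12(X\pm\eta f(X))\in\cA^{\pm\eta}.
\]
From $A=(U+V)/2$, $f(B)=\eta(V-U)/2$ and $f(X)B=f(f(B)X)$ we obtain
\begin{align}\label{split}
\cL(X)=(UX)_-+(VX)_+.
\end{align}
For $T\in\cA$, the map $\Lambda(Y)=TY+Yf(T)$ commutes with $f$, and
\begin{align}\label{plus}
2(TY)_+=\Lambda(Y_+)+TY_--Y_-f(T).
\end{align}
Suppose that $U$ is invertible, and take $T=VU^{-1}$ and $Y=UX$. Then Eq.~\eqref{eq} is equivalent to
\begin{align}\label{red}
Y_-=C_-,\qquad \Lambda(Y_+)=D:=2C_+-TC_-+C_-f(T).
\end{align}
Here $D\in\cA^\eta$, and $D=2C$ if $C\in\cA^\eta$. Hence $\cL$ is bijective if and only if $\Lambda$ is bijective on $\cA^\eta$.

The spectra are related by the Cayley transform $z(\lambda)=(\eta\lambda+1)/(\eta\lambda-1)$. Whether or not $U$ is invertible, $P(\lambda)$ is a nonzero multiple of $V-z(\lambda)U$ for $\lambda\ne\eta$, and
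\begin{align}\label{cay}
z(\eta)=\infty,\qquad z(-\eta)=0,\qquad z(1/s(\lambda))=-s(z(\lambda)).
\end{align}

\begin{Proposition}\label{lyap}
Let $T\in\cA$ and $\Delta=\sigma(T)\cap(-s(\sigma(T)))$. The map $\Lambda$ is bijective on $\cA^\eta$ in each of the following cases:
\begin{itemize}
\item[1.] $\Delta=\emptyset$;
\item[2.] $f$ is linear, $\Delta=\{0\}$, the point $0$ is isolated in $\sigma(T)$, and its Riesz idempotent $\Pi$ is $\eta$-thin.
\end{itemize}
If $\cA$ is admissible, it is bijective in no other case.
\end{Proposition}
\begin{proof}
\emph{Sufficiency.} In case 1 we have $0\notin\sigma(T)$, and we put $\Pi=0$. In both cases $\sigma(T)\setminus\{0\}$ is compact and disjoint from $\sigma(-f(T))=-s(\sigma(T))$. Let $\Gamma$ wind once around the first set and not around the second. Then \eqref{ros} holds with $G=T$, $H=-f(T)$, $\delta=\Lambda$ and $\Pi_\Gamma=I-\Pi$.

Let $D\in\cA^\eta$ and $J=\cR_{T,-f(T)}(D)$. If $Y\in\cA^\eta$ and $\Lambda(Y)=D$, then $(I-\Pi)Y=J$. Applying $f$ gives $Y(I-f(\Pi))=\eta f(J)$. Since $\Pi Yf(\Pi)=0$, it follows that
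\begin{align}\label{Y}
Y=J+\eta\Pi f(J).
\end{align}
This proves injectivity. Conversely, the element defined by \eqref{Y} satisfies
\[
\Lambda(Y)=(I-\Pi)D+\Pi D(I-f(\Pi))=D-\Pi Df(\Pi)=D,
\]
so $Y_+$ is a solution in $\cA^\eta$.

\emph{Necessity.} Let $\cA$ be admissible and $\Lambda$ bijective on $\cA^\eta$. If $f$ is conjugate-linear, then $\cA=\cA^\eta\oplus i\cA^\eta$. So $\Lambda$ is bijective on $\cA$, and $\Delta=\emptyset$ by Lemma~\ref{syl}. For linear $f$ we proceed in three steps.

\emph{Step 1. If $\alpha\in\partial\sigma(T)$, $\beta\in\sigma(T)$ and $\alpha\ne\beta$, then $\Lambda-(\alpha+\beta)$ is not bijective on $\cA^\eta$.}
It suffices to prove this on $\hA^\eta$. By (U2), there are nonzero $Y,Z\in\hA$ with either $TY=\alpha Y$, $TZ=\beta Z$, or $YT=\alpha Y$, $ZT=\beta Z$. In the first case,
\[
X=YRf(Z)+\eta Zf(R)f(Y)\in\hA^\eta
\]
satisfies $\Lambda(X)=(\alpha+\beta)X$. Moreover $(T-\beta)X=(\alpha-\beta)YRf(Z)$, which is nonzero for a suitable $R$. So injectivity fails. In the second case, $Y(\Lambda(X)-(\alpha+\beta)X)f(Z)=0$ for every $X$. Surjectivity would give $Y(R+\eta f(R))f(Z)=0$ for all $R\in\hA$. Replacing $R$ by $(T-\beta)R$ gives $(\alpha-\beta)YRf(Z)=0$, contrary to (U1).

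\emph{Step 2. $\Delta\subset\{0\}$.} Otherwise choose $\alpha\ne0$ of largest modulus in $\Delta$. For each $r>1$, one of $\pm r\alpha$ lies outside $\sigma(T)$. So one of $\pm\alpha$ lies in $\partial\sigma(T)$, while both lie in $\sigma(T)$. By Step 1, $\Lambda$ is not bijective on $\cA^\eta$, a contradiction.

\emph{Step 3. If $0\in\sigma(T)$, then case 2 holds.} By Step 2, $0\in\partial\sigma(T)$. The map $\Lambda-\beta$ is bijective on $\cA^\eta$ for all small $\beta$, so Step 1 with $\alpha=0$ shows that $0$ is isolated in $\sigma(T)$. The projection $X\mapsto\Pi Xf(\Pi)$ of $\cA^\eta$ commutes with $\Lambda$, so $\Lambda$ is invertible on its range. There $\Lambda$ agrees with the sum of the commuting quasinilpotent maps $X\mapsto T\Pi X$ and $X\mapsto Xf(T\Pi)$ of $\cA$. An operator can be both invertible and quasinilpotent only on the zero space. Hence $\Pi\cA^\eta f(\Pi)=0$.\qed
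\end{proof}

For an isolated point $\omega\in\mathbb C$ of $\sigma(P)$, let
\[
\Pi_\omega=-\frac1{2\pi i}\oint f(B)P(\lambda)^{-1}d\lambda,
\]
where the integral runs over a small circle around $\omega$. We can now state the main result.

\begin{Theorem}\label{main}
In each of the following cases, the stated condition is sufficient for the unique solvability of Eq.~\eqref{eq}. If $\cA$ is admissible, it is also necessary.
\begin{itemize}
\item[a.] $f(X)=SXS^{-1}$ with $S\in\cA$ invertible: $\sigma(S^{-1}A)\cap\sigma(-S^{-1}B)=\emptyset$.
\item[b.] $f$ is conjugate-linear and multiplication preserving: $\sigma(Af(A))\cap\sigma(Bf(B))=\emptyset$.
\item[c.] $f$ is multiplication reversing: either $\Sigma=\emptyset$, or else $f$ is linear, $\Sigma=\{\omega\}$ with $\omega=\pm1$, the point $\omega$ is isolated in $\sigma(P)$, and $\Pi_\omega$ is $(-\omega)$-thin.
\end{itemize}
\end{Theorem}
\begin{proof}
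(a) This is the classical Lemma~\ref{syl}, since $S^{-1}\cL(X)=S^{-1}AX+XS^{-1}B$.

(b) The elements $Af(A)$ and $f(A)A$ have the same nonzero spectrum, and $f$ interchanges them. So their spectra coincide, and likewise for $B$. With $\cM(X)=f(A)X-f(X)B$, the elimination used in \cite{Chiang} and its mirror image read
\[
\cM\cL(X)=f(A)AX-Xf(B)B,\qquad \cL\cM(X)=Af(A)X-Xf(B)B.
\]
If the condition holds, both products are bijective, and so is $\cL$.

Now let $\cA$ be admissible and $\cL$ bijective, and suppose that the spectra meet. Take $\mu,Y,Z$ as in \eqref{alt} for $G=Af(A)$ and $H=f(B)B$.

In the first case $\cL\cM(YRZ)=0$, so $\cM(YRZ)=0$ for all $R\in\hA$. Replacing $R$ by $iR$ shows that the two terms of $\cM(YRZ)$ vanish separately. By (U1), $f(A)Y=0$ and $f(Z)B=0$. Then $\cL(f(Y)RZ)=0$ for all $R$, which contradicts injectivity.

In the second case put $Y_1=YA$ if $\mu\ne0$, and $Y_1=f(Y)$ if $\mu=0$. Then $Y_1\neq0$ and $Y_1f(A)A=\mu Y_1$. Thus $Y_1\cM\cL(X)Z=0$ for all $X$, so $Y_1\cM(R)Z=0$ for all $R$. As before, $Y_1f(A)=0$ and $BZ=0$. Then $f(Y_1)\cL(\hA)Z=0$, which contradicts surjectivity.

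(c) A point $\pm1$ lies in $\Sigma$ exactly when it lies in $\sigma(P)$. So the stated condition implies that $P(\eta)$ is invertible for some $\eta=\pm1$. For admissible $\cA$, unique solvability implies the same, by (U2) and Lemma~\ref{reg}. In both directions we may therefore use \eqref{red}.

The map $z$ carries $\sigma(P)$ onto $\sigma(T)$ and, by \eqref{cay}, $\Sigma$ onto $\Delta$. Put $\varphi(\lambda)=(1-\eta\lambda)/2$. From $P=\varphi\,(T-z)U$ we get
\[
-f(B)P^{-1}=P'P^{-1}=\varphi'/\varphi+z'(z-T)^{-1}.
\]
If $\omega=-\eta$ is an isolated point of $\sigma(P)$, integration around it shows that $\Pi_\omega$ is the Riesz idempotent of $T$ at $0$. Proposition~\ref{lyap} now gives (c).\qed
\end{proof}

In $\mathcal B(E)$, thin elements are easy to describe.

\begin{Lemma}\label{sign}
Let $f$ be linear and multiplication reversing on $\cA=\mathcal B(E)$. There is a sign $\tau=\tau(f)$ such that a nonzero $W$ is $(-\omega)$-thin if and only if $W$ has rank one and $\omega=\tau$.
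\end{Lemma}
\begin{proof}
An element $W$ is $(-\omega)$-thin exactly when $f(X)=\omega X$ for all $X\in W\cA f(W)$. Let $\Pi$ be a nonzero idempotent with this property. For $G,H\in\Pi\cA\Pi$ and $X\in\Pi\cA f(\Pi)$, we have $GX=\omega f(GX)=Xf(G)$. Therefore
\[
GHX=Xf(H)f(G)=HXf(G)=HGX.
\]
By (A1), $\Pi\cA\Pi$ is commutative, so $\Pi$ has rank one. If a thin $W$ had rank at least two, then $W\cA$ would contain an idempotent of rank two, which would also be thin. This is impossible.

If $W$ has rank one, then $W\cA=\Pi\cA$ for an idempotent $\Pi$ of rank one. The idempotent $f(\Pi)$ has rank one too, because $f(\Pi)\cA f(\Pi)=f(\Pi\cA\Pi)$ is one-dimensional. So $W\cA f(W)=\Pi\cA f(\Pi)$ is one-dimensional, and $f$ acts on it by a sign. By Lemma~\ref{reg}(b), this sign does not depend on $W$.\qed
\end{proof}

For instance, $\tau=1$ for the transpose, and $\tau=-1$ for $f(X)=\Omega X^\top\Omega^{-1}$ with $\Omega=\left[\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right]$. By Eidelheit's theorem \cite{Eid}, every linear automorphism of $\mathcal B(E)$ is inner. We obtain the following.

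\begin{Corollary}\label{BE}
For $\cA=\mathcal B(E)$, Theorem~\ref{main} gives a necessary and sufficient condition for every $f$. If $f$ is multiplication reversing, then Eq.~\eqref{eq} is uniquely solvable if and only if one of the following holds:
\begin{itemize}
\item[1.] $\Sigma=\emptyset$;
\item[2.] $f$ is linear, $\Sigma=\{\tau\}$, the point $\tau$ is isolated in $\sigma(P)$, and $\Pi_\tau$ has rank one.
\end{itemize}
\end{Corollary}

\begin{example}\label{ex1}
On $\ell^2$, let $f$ be the transpose, $B=I$, and $A=\operatorname{diag}(a_k)$ with $a_1=1$ and $a_k=1+1/k$ for $k\ge2$. Then $\Sigma=\{1\}$, and $1$ is an algebraically simple eigenvalue of $A$. So the matrix criterion of \cite{BK} holds word for word. However, the matrix units satisfy $\cL(E_{k1}-E_{1k})=E_{k1}/k$, so $\cL$ is not bijective.
\end{example}

\begin{example}\label{ex2}
Let $\cH=\ell^2$, $\cA=\mathcal B(\cH)\oplus\mathcal B(\cH)$ and $f(X,Y)=(Y^\top,X^\top)$. Write $A=(A_1,A_2)$, $B=(B_1,B_2)$ and $Z=Y^\top$. After transposing its second component, $\cL$ becomes
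\[
(X,Z)\mapsto(A_1X+ZB_1,\ B_2^\top X+ZA_2^\top).
\]
Identify $\cH^2$ and $\cH^3$ with $\cH$, and choose
\begin{align*}
A_1x&=(x,0), & B_1(x_1,x_2)&=(x_1,x_2,0),\\
B_2^\top x&=(0,x), & A_2^\top(x_1,x_2)&=(0,x_1,x_2).
\end{align*}
For $X=[X_1\ X_2]:\cH^2\to\cH$ and $Z=[Z_1\ Z_2\ Z_3]:\cH^3\to\cH^2$, the image has the block columns
\[
A_1X_1+Z_1,\qquad A_1X_2+Z_2,\qquad B_2^\top X_1+Z_2,\qquad B_2^\top X_2+Z_3.
\]
The difference of the middle two is the column with entries $X_2$ and $-X_1$. So every right-hand side comes from exactly one pair $(X,Z)$. Yet the first component of $P(\lambda)$ is never onto, and the second is never injective. Thus $\Sigma$ is the whole sphere, and (A1) cannot be dropped.
\end{example}

\begin{Remark}
\begin{itemize}
\item[1.] In an admissible algebra, Chiang's conditions \eqref{Ca}--\eqref{Cb} are exact whenever $f$ is conjugate-linear. By the proof of Lemma~\ref{sign}, \eqref{Cb} is exact for every reversing $f$ if, in addition, no nonzero corner $\Pi\cA\Pi$ is commutative. This applies to the Calkin algebra and to factors of types II and III.
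\item[2.] Real Banach spaces with a real-linear $f$ are covered by complexification, which does not affect bijectivity. For complex matrices, \cite{Chiang} also allows a discontinuous $s$, which we do not consider.
\end{itemize}
\end{Remark}

\section{Closed-form solutions of Eq.~\eqref{eq}}
The formulas in \cite[Section 3]{Chiang} use characteristic polynomials and assume \eqref{Ca} or \eqref{Cb}. The proofs above give formulas that hold in any unital Banach algebra and include the exceptional case $\Sigma=\{\omega\}$.

\begin{Theorem}
Under the respective conditions of Theorem~\ref{main}, the solution of Eq.~\eqref{eq} is as follows.
\begin{itemize}
\item[a.] $X=\cR_{S^{-1}A,\,-S^{-1}B}(S^{-1}C)$, where $\Gamma$ surrounds $\sigma(S^{-1}A)$.
\item[b.] $X=\cR_{f(A)A,\,f(B)B}(f(A)C-f(C)B)$, where $\Gamma$ surrounds $\sigma(f(A)A)$.
\item[c.] Choose $\eta=\pm1$ outside $\Sigma$. Let $T=P(-\eta)P(\eta)^{-1}$, and let $D$ be given by \eqref{red}. Put $\Pi=0$ if $\Sigma=\emptyset$, and $\Pi=\Pi_{-\eta}$ otherwise. Then
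\begin{align*}
X&=P(\eta)^{-1}\Bigl(\tfrac12(C-\eta f(C))+J+\eta\Pi f(J)\Bigr),\\
J&=\frac1{2\pi i}\int_\Gamma(z-T)^{-1}D\,(z+f(T))^{-1}dz,
\end{align*}
where $\Gamma$ surrounds $\sigma(T)\setminus\{0\}$ and leaves $\sigma(-f(T))$ outside.
\end{itemize}
\end{Theorem}
\begin{proof}
For (a) and (b), apply \eqref{ros} to $S^{-1}\cL(X)=S^{-1}C$ and to $\cM\cL(X)=\cM(C)$. For (c), solve the second equation of \eqref{red} by \eqref{Y}.\qed
\end{proof}

\section{Some further results on Eq.~\eqref{eq} in $C^*$-algebras}
In this section $\cA$ is a unital $C^*$-algebra and $f$ is multiplication reversing. It need not commute with the adjoint. We ask when $\cL$ is onto, so that Eq.~\eqref{eq} is solvable for every $C$. We also ask when $\cL$ is bounded below, so that solutions are unique and depend continuously on $C$ whenever they exist. The pencil may now be noninvertible everywhere. Both questions reduce to a Lyapunov equation with a side condition, which we treat by a test in the spirit of Hautus \cite{Hau}.

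For $\varepsilon>0$ and $x\ge0$ let $h_\varepsilon(x)=\max(0,1-x/\varepsilon)$. For a finite family $\mathbf G$ in a unital $C^*$-algebra, write
\[
m(\mathbf G)=\sum_{G\in\mathbf G}G^*G,\qquad \mathbf G^\varepsilon=h_\varepsilon(m(\mathbf G)).
\]
Recall that $m(\mathbf G)$ is invertible exactly when $\mathbf G$ generates the whole algebra as a left ideal. Given $T$ and $N$, we use the families
\[
\mathbf G_z=(T-z,\,N),\qquad \mathbf K=(T^2,\,N,\,NT).
\]

\begin{Lemma}\label{abs}
Let $\mathcal C$ be a unital $C^*$-algebra, $\cX$ a complex Banach space, and $\ell:\mathcal C\to\mathcal B(\cX)$ a bounded unital homomorphism. Let $F:\cX\to\cX$ be bounded and additive, with $F^2y=y$ and $F(\alpha y)=s(\alpha)Fy$. Assume that every $\rho(G):=F\ell(G)F$ commutes with $\ell(\mathcal C)$. For $T,N\in\mathcal C$, the map
\[
y\mapsto\bigl(\ell(T)y+\rho(T)y,\ \ell(N)y\bigr)
\]
is bounded below on $\cX^\eta=\{y:Fy=\eta y\}$ if and only if both of the following hold.
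\begin{itemize}
\item[(i)] For each $z\in\mathbb C$, with $z\ne0$ if $F$ is linear, $\ell(\mathbf G_z^\varepsilon)\rho(\mathbf G_{-s(z)}^\varepsilon)=0$ for some $\varepsilon>0$.
\item[(ii)] If $F$ is linear, $\ell(\mathbf K^\varepsilon)\rho(\mathbf K^\varepsilon)$ vanishes on $\cX^\eta$ for some $\varepsilon>0$.
\end{itemize}
\end{Lemma}
\begin{proof}
For two families $\mathbf G,\mathbf H$ put $\Theta_\varepsilon=\ell(\mathbf G^\varepsilon)\rho(\mathbf H^\varepsilon)$. Below, $G$ and $H$ range over $\mathbf G$ and $\mathbf H$. We need two facts.
\begin{itemize}
\item[(F1)] If $\Theta_\varepsilon\ne0$ for every $\varepsilon$, then all $\ell(G)$ and $\rho(H)$ annihilate some nonzero $y\in\hX$. If $\mathbf G=\mathbf H$ and no $\Theta_\varepsilon$ vanishes on $\cX^\eta$, then $y$ can be taken in $\hX^\eta$.
\item[(F2)] If $y_k\in\hX$ satisfy $\ell(G)y_k\to0$ and $\rho(H)y_k\to0$, then $\Theta_\varepsilon y_k-y_k\to0$ for each $\varepsilon$.
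\end{itemize}
For (F1), choose a unit vector $y_k$ in the range of $\Theta_{1/k}$. In the second situation choose it in $\Theta_{1/k}\cX^\eta$, which lies in $\cX^\eta$ because $\Theta_{1/k}$ commutes with $F$. Let $g$ be continuous, $0\le g\le1$, equal to $1$ on $[0,1/k]$ and to $0$ on $[2/k,\infty)$. With $m=m(\mathbf G)$ we have $y_k=\ell(g(m))y_k$ and
\[
\|Gg(m)\|^2\le\|g(m)\,m\,g(m)\|\le2/k.
\]
So $\ell(G)y_k\to0$, and similarly $\rho(H)y_k\to0$. Take $y=(y_k)$. Fact (F2) holds because $(1-h_\varepsilon(x))/x$ extends continuously to $0$, so that $I-\mathbf G^\varepsilon$ lies in the left ideal generated by $\mathbf G$, and likewise for $\mathbf H$.

Consider the closed complex subspace
\[
\cW=\{y\in\hX:\ (\ell(T)+\rho(T))y=\ell(N)y=\rho(N)y=0\}.
\]
It is invariant under $F$. It is also invariant under $\ell(T)$, since $\ell(N)\ell(T)y=-\rho(T)\ell(N)y=0$ for $y\in\cW$. On $\hX^\eta$, the equations $\ell(G)y=0$ and $\rho(G)y=0$ are equivalent. Hence the map in the lemma is bounded below exactly when $\cW^\eta:=\cW\cap\hX^\eta$ is zero.

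Suppose that (i) fails at $z$. By (F1), there is a nonzero $y\in\cW$ with $\ell(T)y=zy$ and $\rho(T)y=-zy$. If $F$ is linear, then $\ell(T)Fy=-zFy$ and $z\ne0$, so $y+\eta Fy$ is a nonzero element of $\cW^\eta$. If $F$ is conjugate-linear, then $y+\eta Fy$ and $i(y-\eta Fy)$ lie in $\cW^\eta$ and are not both zero.

Suppose that (ii) fails. By (F1), the space
\[
\{y\in\hX^\eta:\ \ell(T^2)y=\ell(N)y=\ell(NT)y=0\}
\]
is nonzero. It is invariant under $\ell(T)+\rho(T)$. The cube of this operator vanishes on it, because $\ell(T)^2$ and $\rho(T)^2$ do. So the space contains a nonzero element of $\cW^\eta$.

Finally, assume (i) and (ii), and suppose that $\cW^\eta\ne0$. Let $z$ be a point of largest modulus in the spectrum of $\ell(T)|_{\cW}$. There are unit vectors $y_k\in\cW$ with $\ell(T-z)y_k\to0$. Then also $\rho(T+s(z))y_k=-\ell(T-z)y_k\to0$. By (F2) and (i), $F$ is linear and $z=0$. Thus $\ell(T)|_{\cW}$ is quasinilpotent. On $\cW$ we have $\ell(T)^2=-\ell(T)\rho(T)$, which commutes with $F$. So $\ell(T)^2$ restricts to a quasinilpotent operator on $\cW^\eta$, and there are unit vectors $y_k\in\cW^\eta$ with $\ell(T^2)y_k\to0$. They also satisfy $\ell(N)y_k=\ell(NT)y_k=0$, and applying $F$ gives the same relations for $\rho$. Now (F2) contradicts (ii).\qed
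\end{proof}

Call $\lambda\in\mathbb C\cup\{\infty\}$ \emph{left separated} if there are closed two-sided ideals $\cI,\cJ$ with $\cI f(\cJ)=0$ such that $P(\lambda)$ is left invertible modulo $\cI$ and $P(1/s(\lambda))$ is left invertible modulo $\cJ$. The ideal $\cA$ is allowed, and everything counts as invertible modulo it. \emph{Right separated} points are defined with right invertibility. As before, $U=P(\eta)$ and $V=P(-\eta)$.

\begin{Proposition}\label{gen}
\begin{itemize}
\item[a.] Suppose that $KU=I$, and put $T=VK$, $N=I-UK$. If $f$ is conjugate-linear, $\cL$ is bounded below if and only if every $\lambda$ is left separated. If $f$ is linear, $\cL$ is bounded below if and only if every $\lambda\ne-\eta$ is left separated and $\mathbf K^\varepsilon$ is $\eta$-thin for some $\varepsilon$.
\item[b.] Suppose that $UK=I$, and put $T=VK$, $N=V(I-KU)$. The same statements hold with ``onto'' and ``right separated'', where $\mathbf K^\varepsilon$ is now formed in the opposite algebra, that is, from
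\[
m(\mathbf K)=T^2(T^2)^*+NN^*+TN(TN)^*.
\]
\end{itemize}
\end{Proposition}
\begin{proof}
In (a), $X\mapsto Y=UX$ is a bijection of $\hA$ onto $\{Y:NY=0\}$, and $VX=TY$. By \eqref{split} and \eqref{plus}, it maps the kernel of $\cL$ onto $\{Y\in\hA^\eta:\Lambda(Y)=NY=0\}$. So Lemma~\ref{abs} applies with $\mathcal C=\cX=\cA$, $\ell(G)X=GX$ and $F=f$.

In (b), every $X$ has the form $KY+(I-KU)X'$, and for arbitrary $Y,X'$ this element satisfies $UX=Y$ and $VX=TY+NX'$. By \eqref{split} and \eqref{plus}, $\cL$ is onto if and only if
\[
\Psi:\cA^\eta\times\cA\to\cA^\eta,\qquad\Psi(Y,X')=\Lambda(Y)+2(NX')_+,
\]
is onto. This holds exactly when the Banach space adjoint of $\Psi$ is bounded below. Let $\mathcal C$ be the opposite algebra of $\cA$, let $\cX$ be the dual of $\cA$, and put
\[
(\ell(G)\psi)(X)=\psi(GX),\qquad F\psi=s\circ\psi\circ f.
\]
Then $(\rho(G)\psi)(X)=\psi(Xf(G))$. The space $\cX^\eta$ consists of the functionals that vanish on $\cA^{-\eta}$ if $f$ is linear, and of those that are real on $\cA^\eta$ otherwise. Restriction identifies it with the complex, respectively real, dual of $\cA^\eta$. For $\psi\in\cX^\eta$,
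\[
\psi(\Psi(Y,X'))=\bigl((\ell(T)+\rho(T))\psi\bigr)(Y)+\psi(NX')+s(\psi(NX')).
\]
So $\|\psi\circ\Psi\|$ is equivalent to $\|(\ell(T)+\rho(T))\psi\|+\|\ell(N)\psi\|$, and Lemma~\ref{abs} applies again.

In both cases, $\ell(G)\rho(H)=0$ means $G\cA f(H)=0$, and (ii) says that some $\mathbf K^\varepsilon$ is $\eta$-thin. It remains to translate (i).

We claim that $\mathbf G^\varepsilon\cA f(\mathbf H^\varepsilon)=0$ for some $\varepsilon$ if and only if $m(\mathbf G)$ and $m(\mathbf H)$ are invertible modulo closed ideals $\cI$ and $\cJ$ with $\cI f(\cJ)=0$. In one direction, take the closed ideals generated by $\mathbf G^\varepsilon$ and $\mathbf H^\varepsilon$. In the other, $\mathbf G^\varepsilon\in\cI$ and $\mathbf H^\varepsilon\in\cJ$ for small $\varepsilon$.

Now work modulo any closed ideal. In (a), a relation $G(T-z)+HN=I$ gives $KG(V-zU)=I$. Conversely, $G(V-zU)=I$ gives $K=G(T-z)+zGN$, and $I=UK+N$. So $m(\mathbf G_z)$ is invertible exactly when $V-zU$ is left invertible. In (b), the identities
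\[
V-zU=(T-z)U+N,\quad T-z=(V-zU)K,\quad N=(V-zU)(I-KU)
\]
give the same conclusion with right invertibility. By \eqref{cay}, condition (i) at $z(\lambda)$ says that $\lambda$ is separated on the appropriate side. The remaining point $\lambda=\eta$ is separated by $\cI=\cJ=0$.\qed
\end{proof}

In the next two theorems, no hypothesis on the pencil is needed.

\begin{Theorem}\label{star}
Let $\cA$ be any unital $C^*$-algebra and $f(X)=X^*$. The map $X\mapsto AX+X^*B$ is bounded below if and only if every $\lambda\in\mathbb C\cup\{\infty\}$ is left separated. It is onto if and only if every $\lambda$ is right separated. In particular, Eq.~\eqref{eq} is uniquely solvable if and only if both conditions hold.
\end{Theorem}
\begin{proof}
For the first statement, it suffices by Proposition~\ref{gen} to show that each side forces $P(1)$ to be left invertible. Since $iI\in\hA^{-1}$, a $(-1)$-thin element $W$ of the $C^*$-algebra $\hA$ satisfies $WW^*=0$ and is zero. So if $\cL$ is bounded below, $P(1)$ is left invertible by Lemma~\ref{reg}(a). If $1$ is left separated, then $P(1)^*P(1)$ is invertible modulo $\cI$ and modulo $\cJ=f(\cJ)$, where $\cI\cap\cJ=\cI\cJ=0$. As $\cA$ embeds in $\cA/\cI\oplus\cA/\cJ$, this element is invertible. The second statement follows in the same way, with $P(1)P(1)^*$.\qed
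\end{proof}

Let $\Sigma_l$ be the set of $\lambda$ for which neither $P(\lambda)$ nor $P(1/s(\lambda))$ is left invertible. Define $\Sigma_r$ in the same way with right invertibility.

\begin{Theorem}\label{Hilbert}
Let $\cA=\mathcal B(\cH)$ for a Hilbert space $\cH$, and let $f$ be multiplication reversing.
\begin{itemize}
\item[a.] $\cL$ is bounded below if and only if either $\Sigma_l=\emptyset$, or $f$ is linear, $\Sigma_l=\{\tau\}$, $P(\tau)$ has closed range and a one-dimensional kernel, and
\begin{align}\label{chain}
f(B)\ker P(\tau)\not\subset\ran P(\tau).
\end{align}
\item[b.] $\cL$ is onto if and only if either $\Sigma_r=\emptyset$, or $f$ is linear, $\Sigma_r=\{\tau\}$, $P(\tau)$ has closed range of codimension one, and \eqref{chain} holds.
\end{itemize}
\end{Theorem}
\begin{proof}
(a) Each side implies that $U=P(\eta)$ is left invertible for some $\eta=\pm1$. For the left side this is Lemma~\ref{reg}, and for the right side it is immediate. So Proposition~\ref{gen} applies. Since $\cA$ is prime, $\lambda$ is left separated exactly when $\lambda\notin\Sigma_l$. This settles the conjugate-linear case.

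Let $f$ be linear and $m=m(\mathbf K)$. A relation $GT+HN=I$ implies $T=GT^2+HNT$. Hence, modulo any closed ideal, $m$ is invertible exactly when $m(\mathbf G_0)$ is, that is, when $V$ is left invertible. If $V$ is left invertible, then $\mathbf K^\varepsilon=0$ for small $\varepsilon$ and $\pm1\notin\Sigma_l$, so the criterion is $\Sigma_l=\emptyset$.

Otherwise $-\eta\in\Sigma_l$, and no $\mathbf K^\varepsilon$ is zero. By Lemma~\ref{sign}, the criterion is that $\Sigma_l=\{\tau\}$ and some $\mathbf K^\varepsilon$ has rank one. The latter means that $m$ is Fredholm and $\dim\ker m=1$. Working modulo the compact operators, $m$ is Fredholm exactly when $V$ has closed range and a finite-dimensional kernel. The map $(x_0,x_1)\mapsto Ux_1$ is a bijection from
\[
\{(x_0,x_1):\ Vx_0=0,\ Vx_1=Ux_0\}
\]
onto $\ker m=\ker T^2\cap\ker N\cap\ker NT$, with inverse $y\mapsto(KTy,Ky)$. Thus
\begin{align}\label{dim}
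\dim\ker m=\dim\ker V+\dim\{x_0\in\ker V:\ Ux_0\in\ran V\}.
\end{align}
This equals one exactly when $\dim\ker V=1$ and $U\ker V\not\subset\ran V$. Since $V=P(\tau)$ and $U=V-2\eta f(B)$, we obtain (a).

(b) The argument is the same up to the computation of the kernel, with left and right interchanged. Now $m$ is Fredholm exactly when $V$ has closed range of finite codimension, and
\[
\ker m=\ker(T^*)^2\cap\ker N^*\cap\ker N^*T^*.
\]
Since $N^*=V^*-U^*T^*$, $T^*=K^*V^*$ and $K^*U^*=I$, the map $y\mapsto(T^*y,y)$ is a bijection of this space onto
\[
\{(x_0,x_1):\ V^*x_0=0,\ V^*x_1=U^*x_0\}.
\]
So \eqref{dim} holds with $U^*,V^*$ in place of $U,V$. Finally, when $V$ has closed range, the conditions $U^*\ker V^*\not\subset\ran V^*$ and $U\ker V\not\subset\ran V$ both say that $\langle Ux,y\rangle\ne0$ for some $x\in\ker V$ and $y\in\ker V^*$.\qed
\end{proof}

\begin{example}
On $\ell^2$, let $A$ be twice the backward shift, let $B=I$, and let $f$ be the transpose or the adjoint. Then $P(\lambda)$ is right invertible for $|\lambda|\neq2$ and has a nonzero kernel for $|\lambda|<2$. So $\Sigma_r=\emptyset$, while $\Sigma_l$ contains the annulus $1/2<|\lambda|<2$. Eq.~\eqref{eq} therefore has a solution for every $C$, and the solution is never unique. This cannot happen for square matrices.
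\end{example}

\section{Concluding Remark}
We have characterized the unique solvability of Eq.~\eqref{eq} for operators on a Banach space and expressed the solution by a contour integral. For reversing $f$, surjectivity and boundedness below were characterized on Hilbert space and, for the adjoint, in every unital $C^*$-algebra. Two cases of unique solvability in $C^*$-algebras are not covered. One is that of an outer linear automorphism $f$. The other is that of a reversing $f$, different from the adjoint, on a non-prime algebra in which the one-sided inverses required by Proposition~\ref{gen} do not exist. Example~\ref{ex2} shows that the second case contains uniquely solvable equations.

\end{document}
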